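\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step} #1:}

\title{Negative weights and the curse of dimensionality\\ for nearest neighbour classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many irrelevant features a weighted nearest neighbour classifier can tolerate. A feature vector of fixed dimension is accompanied by $d$ noise variables, independent of it and of the label, where $d$ diverges with the sample size $n$. The noise variables are either independent with uniformly bounded densities and supports, or, for the Euclidean norm, Gaussian with covariance eigenvalues bounded away from zero and infinity. We show that nonnegative weights can be universally consistent if and only if $d=o(\log n)$. With negative weights the condition becomes $d=o(\log^3 n)$, and it becomes $d=n^{o(1)}$ if the relevant features are required to have light tails. The weights are deterministic, they depend only on $n$, $d$ and the norm, and no smoothness is assumed. Neither of the last two thresholds can be improved by any classifier that sees the training features only through their distances from the point being classified. For light-tailed features, reweighting the neighbours therefore reduces the sample size needed for a given excess risk from exponential to polynomial in $d$. Finally, for light tails, equally likely classes and $n=O(d)$, we find the limiting risk under any weight vector with no dominant entry. Here the $k$-nearest neighbour classifier has an efficiency of at most $40.5\%$ relative to normal scores weights.
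\end{abstract}

\noindent\textit{AMS subject classifications.} 62G20, 62H30.\\
\textit{Key words and phrases.} Classification, curse of dimensionality, saddlepoint approximation, universal consistency, weighted nearest neighbour classifiers.

\section{Introduction}

Nearest neighbour classifiers label a new observation by consulting the training observations that most resemble it. They go back to Fix and Hodges (1951) and Cover and Hart (1967), and in any fixed dimension they carry an unusually strong guarantee: Stone (1977) proved that their risk can be made to converge to the Bayes risk for every distribution. Their best known weakness is sensitivity to irrelevant features. Each such feature adds noise to every distance, and once there are many of them, the nearest training point is hardly closer in the relevant coordinates than a typical one.

It is natural to ask whether the damage can be repaired by weighting the neighbours. Samworth (2012) found the asymptotically optimal nonnegative weights in a fixed dimension $d$. They reduce the excess risk (regret) of the $k$-nearest neighbour classifier by at most a little over $8\%$, and the gain vanishes as $d$ increases. He also showed that negative weights give faster rates when the class densities are very smooth. In these results $n$ tends to infinity first, and the basic rate $n^{-4/(d+4)}$ is small only if $d=o(\log n)$. They leave open what weighting can achieve beyond this range, which is where help is most needed.

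The main purpose of this paper is to answer that question in a standard model for irrelevant features. The label depends in an arbitrary way on a vector $U$ of fixed dimension, and we observe $U$ together with a $d$-dimensional noise vector, without knowing which coordinates are which. Under the conditions on the noise given in Section~\ref{Sec:Main}, Theorem~\ref{Thm:Main} provides the following necessary and sufficient conditions for the existence of consistent weights.
\begin{center}
\begin{tabular}{lll}
\hline
Weights & Distributions of $U$ and the label & Condition\\
\hline
nonnegative & all, or all with light tails & $d=o(\log n)$\\
real & all & $d=o(\log^3 n)$\\
real & all with light tails & $d=n^{o(1)}$\\
\hline
\end{tabular}
\end{center}
The consistent classifiers are of exactly the type studied by Samworth (2012): the $i$th nearest neighbour receives a weight that is fixed before the data are seen. No variable is selected and no metric is learned. The exponential sample size associated with nearest neighbour methods is thus, in this model, a consequence of insisting on nonnegative weights. Moreover, the last two conditions are necessary for every classifier based on the distances to the point being classified, however those distances are processed.

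The mechanism is as follows. Index a neighbour by the normal score $g$ of its rank, so that $g=0$ corresponds to the median distance. We show that the probability that this neighbour belongs to the first class is, up to an exponentially small error, a bounded holomorphic function of $g/\sqrt d$. Useful neighbours have $g$ of order $\sqrt d$, whereas a sample only reaches $g\approx\sqrt{2\log n}$. Negative weights allow us to continue the function analytically from the ranks that we observe to the ranks that we would observe in an exponentially large sample; see Theorem~\ref{Thm:Emulate}. For light tails, the weights that we construct give no weight at all to the nearest $45\%$ of the training data.

Our second contribution concerns samples that are too small for universal consistency. In Section~\ref{Sec:Opt} we take $n=O(d)$, light tails and equally likely classes, and show that the limiting risk depends on the weights only through their correlation with the normal scores. As in fixed dimension, this leads to comparisons that do not depend on the populations, but the differences are now substantial. The $k$-nearest neighbour classifier needs about $2.5$ times as many observations as the normal scores classifier, even with the most efficient choice of $k$.

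Two limitations should be kept in mind. Our lower bounds concern distance-based classifiers, and methods that search for the relevant variables can tolerate more noise. Also, the weights that achieve consistency are large and oscillatory, and we do not estimate the exponent in the polynomial sample size. They establish what weighting can do in principle, whereas those of Section~\ref{Sec:Opt} are simple enough to use.

The fixed-dimensional theory is covered in the books of Devroye, Gy\"orfi and Lugosi (1996) and Biau and Devroye (2015); for regret expansions, see also Hall, Park and Samworth (2008) and Cannings, Berrett and Samworth (2020). The closest precedents for our use of negative weights are Section~4 of Samworth (2012) and Okuno and Shimodaira (2020), who extrapolate $k$-nearest neighbour estimates to $k=0$. Both work in a fixed dimension with smooth densities and with $k/n\to0$. Kpotufe (2011) showed that nearest neighbour regression adapts to the intrinsic dimension of the data, but in our model the intrinsic dimension is at least $d$. The harm done by irrelevant features and by the concentration of distances was studied by Langley and Iba (1993) and Beyer et al.\ (1999). Hall, Marron and Neeman (2005) and Ghosh et al.\ (2024) consider high-dimensional problems in which the difference between the classes grows with the dimension; here it stays fixed. For kernel ridge regression on the sphere, Ghorbani et al.\ (2021) showed that polynomial sample sizes suffice to fit polynomials of fixed degree. The third line of the table is a counterpart of this for a method that uses only ranks and does not know the feature distribution.

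Our proofs draw on several classical ideas. The exponential tilting of near neighbours is familiar in lossy data compression [Dembo and Kontoyiannis (2002)], and our complex-variable estimates start from the saddlepoint approximations of Daniels (1954) and Lugannani and Rice (1980). Analytic continuation from a small region near the boundary of a disc also produces sample sizes of the form $\exp(Cd^{1/3})$ in population recovery and trace reconstruction [Polyanskiy, Suresh and Wu (2017), De, O'Donnell and Servedio (2017), Nazarov and Peres (2017)], and the exponent $3$ in the table arises for the same reason. In those problems the noise mechanism is known and the observations depend linearly on the unknown. Here the noise distribution is unknown, and we must deal with the nonlinear passage from distances to ranks. All proofs are in the Appendix.

\section{Main results}\label{Sec:Main}

Let $(U,Y)$ have distribution $P$ on $\R^m\times\{1,2\}$, and write $\eta(u)=\P(Y=1\mid U=u)$. Let $Z$ be a random vector in $\R^d$, independent of $(U,Y)$, and set $X=(U,Z)$. The training data $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent copies of $(X,Y)$. We keep $m$ and $P$ fixed, while $d=d_n\to\infty$ and the distribution of $Z$ may change with $n$. Distances are measured in the $\ell_p$-norm for a fixed $p\in[1,\infty)$.

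Given $x\in\R^{m+d}$, order the data so that $\|X_{(1)}-x\|_p\le\cdots\le\|X_{(n)}-x\|_p$. For a deterministic vector $\mathbf w_n=(w_{ni})_{i=1}^n$ of real weights that sum to one, put
\[
\hat\eta_n(x)=\sum_{i=1}^n w_{ni}\one_{\{Y_{(i)}=1\}}.
\]
The \emph{weighted nearest neighbour classifier} $\hat C_n^{\rm wnn}$ assigns $x$ to class 1 if $\hat\eta_n(x)\ge1/2$, and to class 2 otherwise. More generally, a classifier $\hat C_n$ is \emph{distance-based} if $\hat C_n(x)$ is a measurable function of $x$ and of $(\|X_i-x\|_p,Y_i)_{i=1}^n$. Its risk is $R(\hat C_n)=\P\{\hat C_n(X)\ne Y\}$. It is \emph{consistent for $P$} if $R(\hat C_n)$ converges to the Bayes risk $\E\min\{\eta(U),1-\eta(U)\}$, which does not depend on the noise.

We call the noise \emph{regular} if there exists $J\ge1$ such that, for each $n$, one of the following holds:
\begin{itemize}
\item[(A.1)] The components of $Z$ are independent, and each has a density that is bounded by $J$ and vanishes outside $[-J,J]$.
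\item[(A.2)] $p=2$ and $Z\sim N_d(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/J,J]$.
\end{itemize}
The densities in (A.1) need not be equal or continuous, and the distances are almost surely distinct under either condition. When $p=2$, an unknown orthogonal transformation may be applied to $X$ without affecting $\hat C_n^{\rm wnn}$. Our setting then includes Gaussian features whose label depends on $m$ unknown linear combinations, provided the features are isotropic. It also includes data on an unknown $m$-dimensional subspace observed with additive isotropic Gaussian error. Finally, we say that $P$ has \emph{light tails} if $\E\exp(c\|U\|_p^p)<\infty$ for some $c>0$. This holds, for instance, if $U$ is bounded.

\begin{thm}\label{Thm:Main}
Let $d=d_n\to\infty$. There exist weights, depending only on $n$, $d$ and $p$, with the following properties for every $m$ and all regular noise.
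\begin{itemize}
\item[(a)] If $d=o(\log n)$, then the weights are those of a $k$-nearest neighbour classifier, and $\hat C_n^{\rm wnn}$ is consistent for every $P$.
\item[(b)] If $d=o(\log^3n)$, then $\hat C_n^{\rm wnn}$ is consistent for every $P$.
\item[(c)] If $\log d=o(\log n)$, then $\hat C_n^{\rm wnn}$ is consistent for every $P$ with light tails.
\end{itemize}
Here the weights are chosen separately for each part. Conversely, fix any $m\ge1$ and any regular noise, which may be known to the classifier.
\begin{itemize}
\item[(a$'$)] If $d\ne o(\log n)$, then there is a $P$ supported on two points for which no sequence of nonnegative weights is consistent.
\item[(b$'$)] If $d\ne o(\log^3n)$, then every distance-based classifier is inconsistent for some $P$.
\item[(c$'$)] If $\log d\ne o(\log n)$, then every distance-based classifier is inconsistent for some finitely supported $P$.
\end{itemize}
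\end{thm}

Part (a) is what the fixed-dimensional rates suggest, and is included for comparison. Part (b) extends Stone's theorem to the largest possible range of dimensions: the distribution of $U$ need not have a density or any moments, and $\eta$ is only measurable. In the three converse statements, the unfavourable $P$ does not change with $n$. The proof of (a$'$) also applies to nonnegative weights that depend on the distances, so it covers radial kernel classifiers as well as the optimally weighted and bagged classifiers of Samworth (2012).

The positive statements follow from a uniform result that explains what the weights do. Fix $x=(u,z)$, let $(U',Z',Y')$ denote a generic training observation, and write
\begin{equation}\label{Eq:SN}
S=\|U'-u\|_p^p,\qquad N=\|Z'-z\|_p^p,\qquad D=S+N.
\end{equation}
Define
\[
F(t)=\E e^{-tS},\qquad F_1(t)=\E\bigl(e^{-tS}\one_{\{Y'=1\}}\bigr),\qquad \eta_t(u)=\frac{F_1(t)}{F(t)}.
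\]
Thus $\eta_t$ is a kernel smooth of $\eta$ with bandwidth $t^{-1/p}$, computed from the relevant features alone. For the noise, define
\[
\Lambda(t)=\E e^{-tN},\qquad K(t)=d^{-1}\log\Lambda(t),\qquad I(t)=tK'(t)-K(t).
\]
We restrict $z$ to the set $\mathcal Z_J$, equal to $[-J,J]^d$ under (A.1) and to $\{z:\|z\|_2^2\le2Jd\}$ under (A.2); note that $\P(Z\in\mathcal Z_J)\to1$. By Lemma~\ref{Lem:Noise} below, $I$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. For $s>0$, let $t(s)>0$ be the solution of $I(t)=s^2/2$.

We say that $(P,u)$ is \emph{$J$-tight} if $\P(S>J)\le\epsilon_0$, where $\epsilon_0\in(0,1/2)$ is a small universal constant fixed in the proof of Lemma~\ref{Lem:Profile}. We say that it is \emph{$J$-light} if in addition $\E e^{S/J}\le J$. Every pair is $J$-tight for all large $J$, and is $J$-light for all large $J$ if $P$ has light tails.

\begin{thm}\label{Thm:Emulate}
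Let $J\ge1$ and $s,\epsilon>0$. There exists $C=C(J,s,\epsilon,p)$ such that, for $d\ge C$,
\begin{equation}\label{Eq:Emulate}
\E\bigl|\hat\eta_n(x)-\eta_{t(s)}(u)\bigr|\le\epsilon
\end{equation}
for all noise satisfying {\rm(A.1)} or {\rm(A.2)} and all $z\in\mathcal Z_J$, in each of the following cases.
\begin{itemize}
\item[(a)] $n\ge e^{Cd}$, the pair $(P,u)$ is $J$-tight, and the weights are uniform on the nearest $k=\lceil ne^{-ds^2/2}\rceil$ neighbours.
\item[(b)] $n\ge\exp(Cd^{1/3})$, the pair $(P,u)$ is $J$-tight, and the weights are suitably chosen.
\item[(c)] $n\ge d^C$, the pair $(P,u)$ is $J$-light, and the weights are suitably chosen.
\end{itemize}
The weights in {\rm(b)} and {\rm(c)} depend only on $n,d,J,s,\epsilon$ and $p$.
\end{thm}

The target in (\ref{Eq:Emulate}) is the same in all three cases. Part (a) shows that the $k$-nearest neighbour classifier attains a fixed bandwidth by using an exponentially small fraction of the data. For example, if $\Sigma$ is the identity and $\|z\|_2^2=d$, then $I(t)=\frac12\log(1+2t)-t/(1+2t)^2$. Parts (b) and (c) show that negative weights reproduce the output of this classifier from far smaller samples.

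Now $t(s)\to\infty$ as $s\to\infty$, and $\eta_t(U)\to\eta(U)$ almost surely as $t\to\infty$. Hence, for any light-tailed $P$ and any prescribed regret, $n=d^C$ observations suffice for all large $d$, with $C$ depending on $P$, $J$, $p$ and the regret. By contrast, the proof of (a$'$) gives a two-point $P$ with zero Bayes risk for which all nonnegative weights have risk at least $1/20-o(1)$ as long as $n\le e^d$.

The tails matter because they determine where $F$ is holomorphic. With light tails, it is holomorphic in a disc about the origin, and a fixed number of coefficients determines it to a fixed accuracy. In general it is holomorphic only in the right half-plane. The sample is informative about $F(t)$ for $|t|$ up to about $r=(d^{-1}\log n)^{1/2}$, with a precision that is a power of $1/n$. Continuation from such a region at the boundary of a half-plane leaves an error of the form $n^{-cr}$, and $r\log n\to\infty$ precisely when $d=o(\log^3n)$.

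\section{Optimal weights in high dimensions}\label{Sec:Opt}

When $n=O(d)$, only the first derivative of $\eta_t$ at $t=0$ is visible, and the weights can be optimised explicitly. Let $\Phi$ and $\phi$ denote the standard normal distribution and density functions. Let $\mathbf a_n$ be the vector of normal scores $a_{ni}=\Phi^{-1}\{1-i/(n+1)\}$, and set
\[
\rho_n=\frac{\sum_{i=1}^nw_{ni}a_{ni}}{\|\mathbf w_n\|_2\|\mathbf a_n\|_2}.
\]
With $S$ as in (\ref{Eq:SN}), define
\[
\psi(u)=\tfrac12\bigl\{\E(S\mid Y'=2)-\E(S\mid Y'=1)\bigr\},\qquad
\sigma_d^2=\E\Var\bigl(\|Z'-Z\|_p^p\bigm|Z\bigr).
\]
For regular noise, $\sigma_d^2$ is of exact order $d$.

\begin{thm}\label{Thm:Prop}
Suppose that the noise is regular, $P$ has light tails, $\P(Y=1)=1/2$ and $n=O(d)$. If $\max_i|w_{ni}|/\|\mathbf w_n\|_2\to0$, then
\[
R(\hat C_n^{\rm wnn})=\E\,\Phi\Bigl(\frac{(-1)^Y\rho_n\sqrt n\,\psi(U)}{\sigma_d}\Bigr)+o(1).
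\]
\end{thm}

The weights and the sample size enter only through $\rho_n\sqrt n$. When $\rho_n>0$ we may therefore call $\rho_n^2$ the \emph{efficiency} of the weights, since they perform as weights with $\rho_n=1$ would on a sample of size $\rho_n^2n$. The limiting risk is nonincreasing in $\rho_n$ whenever $\psi(u)\{2\eta(u)-1\}\ge0$ for almost all $u$. This is so, for example, when $p=2$ and the two classes are normal with a common spherical covariance matrix. In such cases the most efficient weights are asymptotically optimal among those covered by the theorem.

\begin{cor}\label{Cor:Eff}
In the setting of Theorem~\ref{Thm:Prop}, the following hold for all populations.
\begin{itemize}
\item[(i)] The weights $w_{ni}=n^{-1}+a_{ni}$ have efficiency tending to $1$.
\item[(ii)] Nonnegative weights have $\rho_n\le2^{-1/2}$. Equality, and hence efficiency $1/2$, is attained by $w_{ni}\propto\max(a_{ni},0)$.
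\item[(iii)] The $k$-nearest neighbour classifier with $k/n\to q\in(0,1)$ has limiting efficiency $\phi(\Phi^{-1}(q))^2/q$.
\item[(iv)] The bagged nearest neighbour classifier with fixed resample size $b$, that is, with $w_{ni}=\{1-(i-1)/n\}^b-(1-i/n)^b$, has limiting efficiency $(2b-1)\mu_b^2/b^2$. Here $\mu_b$ is the expected maximum of $b$ independent standard normal variables.
\end{itemize}
\end{cor}

The expression in (iii) has maximum value about $0.405$, at $q\approx0.27$, and it tends to zero as $q\to0$. The expression in (iv) is about $0.491$ when $b=6$. Thus bagging remains nearly optimal among nonnegative weights, as Samworth (2012) found for large fixed $d$. But it now improves appreciably on the unweighted classifier, and negative weights double its efficiency again. The role of the normal scores is the one they have in the theory of rank tests [H\'ajek and \v{S}id\'ak (1967)], and the maximisation in (iii) is the one behind the $27\%$ rule of Kelley (1939).

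\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

We first prove three lemmas. Lemma~\ref{Lem:Noise} collects properties of the noise. Lemma~\ref{Lem:Profile}, which is the heart of the argument, shows that the label probability is essentially a holomorphic function of the normal score of the rank. Lemma~\ref{Lem:Interp} provides the extrapolation formula. We then prove Theorems~\ref{Thm:Emulate}, \ref{Thm:Main} and~\ref{Thm:Prop}, in that order.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $J$, $p$ and any parameters that have been fixed, and $d$ is always assumed to exceed such a constant. Unless stated otherwise, estimates are uniform over the noise, over $z\in\mathcal Z_J$ and over $J$-tight pairs.

Let $f$ be the density of $N$. Then $D$ has density $h(v)=\E f(v-S)$, and we put $h_1(v)=\E\{f(v-S)\one_{\{Y'=1\}}\}$. Write $H$ for the distribution function of $D$. The score $G=-\Phi^{-1}(H(D))$ is standard normal, and
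\[
M(g)=\frac{h_1(v)}{h(v)},\qquad\text{where } v=H^{-1}(\Phi(-g))\text{ and }0/0=0,
\]
is a version of $\P(Y'=1\mid G=g)$. Given the distances, the ordered labels are independent, with $\P(Y_{(i)}=1)=M(G_{(i)})$, where $G_{(1)}>\cdots>G_{(n)}$ are the ordered scores. We will also use the elementary bounds
\begin{equation}\label{Eq:Fbounds}
F(t)\ge e^{-tJ}/2\quad(t\ge0),\qquad |F'(\omega)|,\ |F_1'(\omega)|\le1/\Re\omega\quad(\Re\omega>0).
\end{equation}
Finally, put $v_t=-dK'(t)$ and $\mathcal E(t,y)=e^{iyv_t}\Lambda(t+iy)/\Lambda(t)$. Then, with $\omega=t+iy$,
\begin{equation}\label{Eq:Saddle}
e^{\omega(v_t+\delta)}\Lambda(\omega)=e^{-dI(t)}\mathcal E(t,y)e^{\omega\delta}.
\end{equation}

\begin{lem}\label{Lem:Noise}
Fix $T\ge1$. Let $\mathcal I=[-T,T]$ under {\rm(A.1)} and $\mathcal I=[-1/(4J),T]$ under {\rm(A.2)}.
\begin{itemize}
\item[(i)] $K$ is holomorphic and bounded by $C$ on the complex $c$-neighbourhood of $\mathcal I$.
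\item[(ii)] For $t\in\mathcal I$ and $y\in\R$, we have $|\mathcal E(t,y)|\le e^{-cd\min(y^2,1)}\chi(y)$ for some function $\chi$ with $0\le\chi\le1$ and $\int\chi\le C$. Consequently $K''\ge c$ on $\mathcal I$.
\item[(iii)] $I(t)\le Ct^2$ for all $t\ge0$, with $C$ not depending on $T$. Moreover $I(t)\to\infty$ uniformly as $t\to\infty$, and under {\rm(A.1)} also as $t\to-\infty$.
\item[(iv)] For $t\in\mathcal I$ and $r\in\R$,
\[
f(v_t-r)=\{2\pi dK''(t)\}^{-1/2}e^{-dI(t)-tr}\ell_t(r),
\]
where $0\le\ell_t\le C$, and $\ell_t(r)\to1$ as $d\to\infty$, uniformly for $t\in\mathcal I$ and bounded $r$.
\end{itemize}
\end{lem}

\begin{proof}
Note that $I'(t)=tK''(t)$. Assume first (A.1). Then $N$ is a sum of $d$ independent variables of the form $\xi=|Z_j'-z_j|^p\in[0,(2J)^p]$. Let $Q$ be the law of one of them, and $Q_t$ the law with density proportional to $e^{-t\xi}$ with respect to $Q$. For small complex $\zeta$, the $Q_t$-expectation of $e^{-\zeta\xi}$ is within $1/2$ of $1$, which gives (i). Boundedness of $\xi$ also gives $K''\le C$ on $\R$, and hence the first part of (iii).

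For $t\in\mathcal I$, the Lebesgue density of $Q_t$ at $v$ is at most $Cv^{1/p-1}$, so it is bounded in $L^{1+1/p}$. By the Hausdorff--Young inequality, its characteristic function $\varphi$ is bounded in $L^{p+1}$. Next, $1-|\varphi(y)|^2=\E\{1-\cos y(\xi-\xi')\}$, where $\xi$ and $\xi'$ are independent with law $Q_t$. The set of $v\in[-(2J)^p,(2J)^p]$ with $1-\cos yv\le\gamma^2\min(y^2,1)$ has measure at most $C\gamma$. By H\"older's inequality, it contains $\xi-\xi'$ with probability at most $1/2$ when $\gamma$ is small. Thus $|\varphi(y)|\le e^{-c\min(y^2,1)}$. Now $|\mathcal E(t,y)|$ is a product of $d$ such moduli. Taking $\chi$ to be the product of $\lceil p+1\rceil$ of them proves the bound in (ii), and letting $y\to0$ gives $K''\ge c$.

For the second part of (iii), observe that $I(t)$ is the average over the coordinates of the Kullback--Leibler divergences $\mathrm{KL}(Q_t\|Q)$. An interval of length $l$ has $Q$-probability at most $2Jl^{1/p}$, so the $\gamma$- and $2\gamma$-quantiles of $Q$ differ by at least $l=\{\gamma/(2J)\}^p$. The event that $\xi$ is below its $2\gamma$-quantile therefore has $Q_t$-probability at least $1-e^{-tl}/\gamma$. Once this exceeds $1/2$, we have $\mathrm{KL}(Q_t\|Q)\ge\frac12\log\{1/(2\gamma)\}-\log2$, and $\gamma$ is arbitrary. For $t\to-\infty$, use upper quantiles.

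Under (A.2), we may rotate so that $\Sigma$ is diagonal with entries $\lambda_j$. Then
\[
K(\omega)=-\frac1d\sum_{j=1}^d\Bigl\{\frac12\log(1+2\omega\lambda_j)+\frac{\omega z_j^2}{1+2\omega\lambda_j}\Bigr\},
\]
which gives (i). The real part of $\omega/(1+2\omega\lambda_j)$ on the line $\Re\omega=t$ is smallest at $\omega=t$. Hence $|\mathcal E(t,y)|\le(1+cy^2)^{-d/4}$, which gives (ii). Differentiation shows that $2(J+2t)^{-2}\le K''(t)\le10J^2$ for $t\ge0$, which gives (iii).

In both cases, Fourier inversion and (\ref{Eq:Saddle}) yield the formula in (iv), with
\[
\ell_t(r)=\{dK''(t)/(2\pi)\}^{1/2}\int_\R\mathcal E(t,y)e^{-iyr}\,dy.
\]
By (i), $\mathcal E(t,y/\sqrt d)-e^{-K''(t)y^2/2}\to0$ uniformly for bounded $y$, and (ii) controls the rest of the integral.
\end{proof}

\begin{lem}\label{Lem:Profile}
Fix a sufficiently small $\alpha\in(0,1/4]$, where how small depends only on $J$ and $p$. Consider the two cases
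\begin{align*}
\text{\rm(light)}\quad&(P,u)\text{ is $J$-light, and }\mathcal D=\{s\in\mathbb C:|s|<\alpha\};\\
\text{\rm(tight)}\quad&(P,u)\text{ is $J$-tight, and }\mathcal D=\{s\in\mathbb C:|s-d^{-1/3}-\alpha|<\alpha\}.
\end{align*}
In each case there is a holomorphic function $\tilde M$ on $\mathcal D$, with $|\tilde M|\le C$, such that
\begin{align}
|M(s\sqrt d)-\tilde M(s)|&\le Ce^{-cd}&&\text{for }s\in\mathcal D\cap\R,\label{Eq:Prof1}\\
|\tilde M(s)-\eta_{t(s)}(u)|&\le Cd^{-1/2}&&\text{for }s\in[\alpha/4,\alpha/2].\label{Eq:Prof2}
\end{align}
In the light case, $s\mapsto\eta_{t(s)}(u)$ also extends holomorphically to $\mathcal D$ and is bounded there by $C$.
\end{lem}

\begin{proof}
We write the density and distribution function of $D$ as contour integrals through a saddlepoint $t$, and truncate the contours so that $t$ can be taken complex. We then solve for the correction $\delta(t)$ that makes $v_t+\delta(t)$ the required quantile. In this proof, the constants implied by $O(\cdot)$ in Steps 1 and 2 are universal.

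\step1 \emph{Normalisation.} Replace $N$ by $(N-\E N)/K''(0)^{1/2}$ and $S$ by $S/K''(0)^{1/2}$. This changes neither $M$ nor $s\mapsto\eta_{t(s)}(u)$, and only alters the constants in our bounds. So we may assume that $K(0)=K'(0)=0$ and $K''(0)=1$. Choose $\tau>0$, depending only on $J$ and $p$, so small that Lemma~\ref{Lem:Noise} applies on $[-2\tau,2\tau]$ and
\begin{equation}\label{Eq:Small}
|K''(\omega)-1|\le\epsilon_0,\qquad|F(\omega)-1|\le3\epsilon_0,\qquad|F_1(\omega)|\le2
\end{equation}
for $|\omega|\le4\tau$. In the tight case we require the last two bounds only for $\Re\omega\ge0$, where $|F(\omega)-1|\le\E\min(2,|\omega|S)\le2\epsilon_0+C|\omega|$. In the light case, $F$ and $F_1$ are holomorphic near the origin and $|F(\omega)-1|\le C|\omega|$.

We have $I(t)=\kappa(t)t^2/2$, where $\kappa(t)=2\int_0^1rK''(rt)\,dr$ is within $\epsilon_0$ of $1$. The function $t\mapsto t\kappa(t)^{1/2}$ has a holomorphic inverse on a disc of fixed radius. This inverse extends $t(s)$ and satisfies $|t(s)-s|\le C|s|^2$. Define
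\begin{align*}
\mathcal T&=\{t:|t|\le2\tau\},& r(t)&=\epsilon_0^{1/2}/(2\tau)&&\text{in the light case,}\\
\mathcal T&=\{t:|t|\le2\tau,\ \Re t\ge d^{-1/3}/2\},& r(t)&=\epsilon_0^{1/2}/|t|&&\text{in the tight case.}
\end{align*}
For small $\alpha$, the map $t(\cdot)$ takes $\mathcal D$ into $\mathcal T$. In the light case this is clear, and the last claim of the lemma then follows from (\ref{Eq:Small}). In the tight case, write $s=d^{-1/3}+s'$. Then $\Re s'\ge|s'|^2/(2\alpha)$, so
\[
\Re t(s)\ge d^{-1/3}+\frac{|s'|^2}{2\alpha}-2C\bigl(d^{-2/3}+|s'|^2\bigr)\ge\frac{d^{-1/3}}2.
\]

\step2 \emph{The truncated integrals.} For $t\in\mathcal T$ and real $|y|\le\tau$, write $\omega=t+iy$. Taylor's theorem gives $\mathcal E(t,y)=\exp\{-dy^2(1+\theta)/2\}$ with $|\theta|\le\epsilon_0$, so
\begin{equation}\label{Eq:Gauss}
\bigl|\mathcal E(t,y)-e^{-dy^2/2}\bigr|+\bigl|e^{-d\kappa(t)y^2/2}-e^{-dy^2/2}\bigr|\le\epsilon_0dy^2e^{-dy^2/4}.
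\end{equation}
Let $\langle\,\cdot\,\rangle$ denote $\{d/(2\pi)\}^{1/2}\int_{-\tau}^\tau\cdot\;dy$. For complex $\delta$, define
\[
A(t,\delta)=\bigl\langle\mathcal E(t,y)e^{\omega\delta}F(\omega)\bigr\rangle,\qquad
B(t,\delta)=\Bigl\langle\frac{\mathcal E(t,y)e^{\omega\delta}F(\omega)-e^{-d\kappa(t)y^2/2}}{\omega}\Bigr\rangle,
\]
and define $A_1$ like $A$, with $F_1$ in place of $F$. These functions are holomorphic in $(t,\delta)$, and $\partial B/\partial\delta=A$. Only $B$ in the light case needs comment, since $\omega$ can then vanish. Regarded as a holomorphic function of $(t,\omega,\delta)$, the numerator equals $e^{dI(t)}-e^{d\kappa(t)t^2/2}=0$ when $\omega=0$, so the singularity is removable.

If $|\delta|\le r(t)$, then $|\omega\delta|\le\epsilon_0^{1/2}+2d^{1/3}|y|$. Substituting $y=y'/\sqrt d$ and using (\ref{Eq:Small}) and (\ref{Eq:Gauss}), we obtain, for large $d$,
\[
A(t,\delta)=1+O(\epsilon_0^{1/2}),\qquad A_1(t,\delta)=O(1).
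\]
The $\delta$-derivatives of $A$ and $A_1$ are bounded by $C$ for the same reason.

Next consider $B(t,0)$, either for any $t\in\mathcal T$ in the tight case, or for $|t|=2\tau$ in the light case. For these $t$ we have $|\omega|\ge d^{-1/3}/2$, so $|t/\omega|\le1+2d^{1/3}|y|$. The numerator in $B(t,0)$ is $O(\epsilon_0)(1+dy^2)e^{-dy^2/4}$, and hence $|tB(t,0)|=O(\epsilon_0)$. In the light case, the maximum modulus principle now gives $|B(t,0)|=O(\epsilon_0)/(2\tau)$ throughout $\mathcal T$. We can therefore fix the universal constant $\epsilon_0$ so small that, in both cases,
\begin{equation}\label{Eq:Contr}
|A(t,\delta)-1|\le1/4,\qquad|B(t,0)|\le r(t)/4\qquad\text{for }t\in\mathcal T,\ |\delta|\le r(t).
\end{equation}

It follows that $\delta\mapsto\delta-B(t,\delta)$ is a contraction of the disc $|\delta|\le r(t)$ into the disc $|\delta|\le r(t)/2$. Its fixed point $\delta(t)$ is the unique zero of $B(t,\cdot)$ in the larger disc. It is holomorphic in $t$ by the implicit function theorem. It is real for real $t$, because $B(\bar t,\bar\delta)=\overline{B(t,\delta)}$. We set
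\[
\tilde M(s)=\frac{A_1(t,\delta(t))}{A(t,\delta(t))},\qquad t=t(s),
\]
which is holomorphic and bounded on $\mathcal D$.

\step3 \emph{Proof of} (\ref{Eq:Prof1}). Let $s\in\mathcal D$ be real and $t=t(s)$. Let $\delta$ be real with $|\delta|\le r(t)$, and put $v=v_t+\delta$. Laplace inversion along the line $\omega=t+iy$ gives
\[
h(v)=\frac1{2\pi}\int_\R e^{\omega v}\Lambda(\omega)F(\omega)\,dy,\qquad
H(v)-\one_{\{t<0\}}=\frac1{2\pi}\int_\R e^{\omega v}\Lambda(\omega)F(\omega)\frac{dy}\omega,
\]
the second formula holding for $t\ne0$. The same formula for the $N(0,d\kappa(t))$ distribution, evaluated at $-d\kappa(t)t$, reads
\[
\Phi(-s\sqrt d)-\one_{\{t<0\}}=\frac{e^{-dI(t)}}{2\pi}\int_\R e^{-d\kappa(t)y^2/2}\frac{dy}\omega.
\]
For $|y|>\tau$ we have $|e^{\omega\delta}|=e^{t\delta}\le e$, $|F_1(\omega)|\le F(t)$, $|F(\omega)|\le F(t)\le C$ and $|\omega|\ge\tau$. By Lemma~\ref{Lem:Noise}(ii), this range contributes an exponentially small amount. Writing $\Gamma=(2\pi d)^{1/2}e^{dI(t)}$ and using (\ref{Eq:Saddle}), we conclude that each of
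\[
\Gamma h(v)-A(t,\delta),\qquad\Gamma h_1(v)-A_1(t,\delta),\qquad\Gamma\{H(v)-\Phi(-s\sqrt d)\}-B(t,\delta)
\]
has modulus at most $Ce^{-cd}$. This extends to $t=0$ by continuity.

By (\ref{Eq:Contr}), $B(t,\cdot)$ increases at rate at least $3/4$ through its zero $\delta(t)$, and $r(t)\ge c$. The intermediate value theorem therefore gives a real $\delta$ within $Ce^{-cd}$ of $\delta(t)$ for which $H(v)=\Phi(-s\sqrt d)$. Since $h$ is continuous and positive at this $v$, we have $M(s\sqrt d)=h_1(v)/h(v)$. The bounds on $A$, $A_1$ and their derivatives now give (\ref{Eq:Prof1}).

\step4 \emph{Proof of} (\ref{Eq:Prof2}). For $s\in[\alpha/4,\alpha/2]$ we have $t=t(s)\ge c$ and $|\delta(t)|\le C$. The function $F_1(\omega)-\eta_t(u)F(\omega)$ vanishes at $y=0$, so by (\ref{Eq:Fbounds}) its modulus is at most $C|y|$. Hence, at $(t,\delta(t))$,
\[
|A_1-\eta_t(u)A|\le C\bigl\langle|y|e^{-dy^2/4}\bigr\rangle\le Cd^{-1/2},
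\]
and it remains to divide by $A\ge3/4$.
\end{proof}

The next lemma is a standard form of interpolation by Blaschke products.

\begin{lem}\label{Lem:Interp}
Let $L\ge1$ and $0<\zeta_0<\cdots<\zeta_L<\zeta_*$, where $\zeta_0,\ldots,\zeta_L$ are equally spaced. There are real numbers $c_0,\ldots,c_L$ with $\sum_j|c_j|\le\{4e\zeta_L/(\zeta_L-\zeta_0)\}^L$ such that every bounded holomorphic function $\varphi$ on $\{\Re\zeta>0\}$ satisfies
\[
\Bigl|\varphi(\zeta_*)-\sum_{j=0}^Lc_j\varphi(\zeta_j)\Bigr|\le e^{-2L\zeta_0/\zeta_*}\sup|\varphi|.
\]
\end{lem}

\begin{proof}
Let $\mathcal B(\zeta)=\prod_j(\zeta-\zeta_j)/(\zeta+\zeta_j)$, and set
\[
c_j=\frac{2\zeta_*\mathcal B(\zeta_*)}{(\zeta_*^2-\zeta_j^2)\mathcal B'(\zeta_j)}.
\]
The residues of $2\zeta_*\varphi(\zeta)/\{(\zeta^2-\zeta_*^2)\mathcal B(\zeta)\}$ in the right half-plane sum to $\{\varphi(\zeta_*)-\sum_jc_j\varphi(\zeta_j)\}/\mathcal B(\zeta_*)$. Integrate along vertical lines approaching the imaginary axis, on which $|\mathcal B|=1$. This bounds the modulus of the sum by $(2\pi)^{-1}\sup|\varphi|\int2\zeta_*(y^2+\zeta_*^2)^{-1}dy=\sup|\varphi|$. Since $(1-r)/(1+r)\le e^{-2r}$ for $r\in[0,1]$, we have $\mathcal B(\zeta_*)\le e^{-2L\zeta_0/\zeta_*}$. Finally, $\mathcal B(\zeta_*)\le(\zeta_*-\zeta_j)/(\zeta_*+\zeta_j)$, so
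\[
|c_j|\le\frac{4\zeta_*\zeta_j}{(\zeta_*+\zeta_j)^2}\prod_{k\ne j}\frac{\zeta_j+\zeta_k}{|\zeta_j-\zeta_k|}\le\frac{\{2L\zeta_L/(\zeta_L-\zeta_0)\}^L}{j!(L-j)!}.
\]
Sum over $j$ and use $L!\ge(L/e)^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Emulate}]
By Lemma~\ref{Lem:Noise}(iii), we can fix $T$ such that $c\le t(s)\le T-1$. Step 1 proves (a). For (b) and (c), we pass from the target to a fixed interval near the origin in Step 2, from there to observable ranks in Step 3, and from there to the data in Step 4.

\step1 Write $t=t(s)$ and fix a small $\gamma>0$. Let $t'\in[t-\gamma,t+\gamma]$. Apply Lemma~\ref{Lem:Noise}(iv) with $r=S$ and take expectations; the factor $e^{-t'S}$ controls large values of $S$. Together with (\ref{Eq:Fbounds}), this gives
\[
h_1(v_{t'})/h(v_{t'})=\eta_{t'}(u)+o(1)=\eta_t(u)+O(\gamma)+o(1)
\]
as $d\to\infty$. Chernoff's bound and Lemma~\ref{Lem:Noise}(iv) give, respectively,
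\[
H(v_{t+\gamma})\le e^{-dI(t+\gamma)},\qquad
H(v_{t-\gamma})\ge\tfrac12\P(N\le v_{t-\gamma}-J)\ge cd^{-1/2}e^{-dI(t-\gamma)}.
\]
Since $I'\ge c$ near $t$, the expected number of training points with $D\le v_{t+\gamma}$ is $o(k)$, and the expected number with $D\le v_{t-\gamma}$ is of larger order than $k$. Thus all but a fraction $o_P(1)$ of the $k$ nearest neighbours have $D\in[v_{t+\gamma},v_{t-\gamma}]$. If $n\ge e^{ds^2}$, then $k\to\infty$, so the conditional variance of $\hat\eta_n(x)$ tends to zero. As $\gamma$ is arbitrary, (a) follows.

\step2 Take $\alpha\le s$ as in Lemma~\ref{Lem:Profile}. On $[t(\alpha/4),t(s)]$, the function $(2I)^{1/2}$ has derivative at least $c$, and it is holomorphic and bounded on a fixed complex neighbourhood of this interval. Its inverse $t(\cdot)$ therefore extends holomorphically, with bounded derivative, to a fixed neighbourhood of $[\alpha/4,s]$. By (\ref{Eq:Fbounds}), $F$ is bounded away from zero near $[t(\alpha/4),t(s)]$. Hence $\eta_{t(\cdot)}(u)$ is holomorphic and bounded by $C$ on a fixed open rectangle $\Omega\supset[\alpha/4,s]$ that is symmetric about the real axis.

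Map $\Omega$ conformally onto the right half-plane, by a map that is real and increasing on $\Omega\cap\R$. Lemma~\ref{Lem:Interp}, with sufficiently many nodes, gives finitely many points $s_k\in[\alpha/4,\alpha/2]$ and real numbers $b_k$, depending only on $J,s,\epsilon$ and $p$, such that
\begin{equation}\label{Eq:Stage1}
\Bigl|\eta_{t(s)}(u)-\sum_kb_k\eta_{t(s_k)}(u)\Bigr|\le\epsilon,\qquad\Bigl|1-\sum_kb_k\Bigr|\le\epsilon.
\end{equation}
The second bound is the case $\varphi\equiv1$. Put $\epsilon'=\epsilon/(1+\sum_k|b_k|)$.

\step3 We apply Lemma~\ref{Lem:Interp} to $\tilde M$, taking each $s_k$ in turn as the target. Denote the variable in $\mathcal D$ by $\sigma$.

In the light case, $\zeta=(\alpha+\sigma)/(\alpha-\sigma)$ maps $\mathcal D$ onto the right half-plane. Take $\zeta_0=1$ and $\zeta_L=1+d^{-1/2}$. The targets have $\zeta_*\in[5/3,3]$, so the error factor is at most $e^{-2L/3}$, and a fixed $L$ makes it as small as we wish. The coefficients have absolute sum at most $(8e\sqrt d)^L$. The nodes correspond to $\sigma=g_j/\sqrt d$ with $0\le g_j\le1/8$.

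In the tight case, use $\zeta=\sigma'/(2\alpha-\sigma')$, where $\sigma'=\sigma-d^{-1/3}$. Take $\zeta_0=d^{-1/3}$ and $\zeta_L=2d^{-1/3}$. The targets have $\zeta_*\in[c,1/3]$, so the error factor is at most $\exp(-6Ld^{-1/3})$, and $L=\lceil Cd^{1/3}\rceil$ suffices. The coefficients have absolute sum at most $(8e)^L$. The nodes correspond to $\sigma=g_j/\sqrt d$ with $0\le g_j\le2d^{1/6}$.

In both cases the nodes are at distance at least $cd^{-1/3}$ from the boundary of $\mathcal D$, and we obtain real coefficients $c_{kj}$ with
\[
\Bigl|\tilde M(s_k)-\sum_jc_{kj}\tilde M(g_j/\sqrt d)\Bigr|\le\epsilon',\qquad\Bigl|1-\sum_jc_{kj}\Bigr|\le\epsilon'.
\]
Set $e_j=\sum_kb_kc_{kj}$. By (\ref{Eq:Stage1}) and (\ref{Eq:Prof2}), for large $d$,
\begin{equation}\label{Eq:Stage2}
\Bigl|\eta_{t(s)}(u)-\sum_je_j\tilde M(g_j/\sqrt d)\Bigr|\le3\epsilon,\qquad\Bigl|1-\sum_je_j\Bigr|\le2\epsilon.
\end{equation}
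Moreover $\sum_j|e_j|$ and $\max_j1/\phi(g_j+1)$ are both at most $W$, where $W=d^C$ in the light case and $W=\exp(Cd^{1/3})$ in the tight case.

\step4 Let $q_j=\Phi(-g_j)\le1/2$, and let $\bar Y_j$ be the proportion of class 1 labels among the neighbours whose ranks satisfy $nq_j<i\le nq_j+\sqrt n$. By (\ref{Eq:Prof1}) and Cauchy's estimate for $\tilde M'$, for every real $g$,
\[
|M(g)-\tilde M(g_j/\sqrt d)|\le Ce^{-cd}+C\min(1,|g-g_j|)\le Ce^{-cd}+CW|\Phi(-g)-q_j|.
\]
The $\Phi(-G_{(i)})$ are uniform order statistics, so $\E|\Phi(-G_{(i)})-q_j|\le3n^{-1/2}$ for each of these ranks. Also, the conditional variance of $\bar Y_j$ given the distances is at most $n^{-1/2}$. Therefore
\[
\E\Bigl|\sum_je_j\bigl\{\bar Y_j-\tilde M(g_j/\sqrt d)\bigr\}\Bigr|\le CWe^{-cd}+CW^2n^{-1/4},
\]
which is at most $\epsilon$ when $d$ is large and $n\ge W^9$. Now add $1-\sum_je_j$ to $e_0$. The statistic $\sum_je_j\bar Y_j$ then has the form $\hat\eta_n(x)$, with deterministic weights that sum to one, and by (\ref{Eq:Stage2}) its expected error is at most $6\epsilon$. Rescaling $\epsilon$ proves (b) and (c). In case (c), all $q_j\ge\Phi(-1/8)>0.45$, as claimed in the Introduction.
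\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Step 1 proves the positive statements. Step 2 proves (a$'$), and Steps 3 and 4 prove (c$'$) and (b$'$).

\step1 Let $\mu$ be the law of $U$. By the Lebesgue--Besicovitch differentiation theorem [Federer (1969), Sections 2.8--2.9], for $\mu$-almost every $u$ the balls centred at $u$ have positive measure, and the averages of $\eta$ over them converge to $\eta(u)$ as the radius shrinks. For such $u$,
\[
F_1(t)-\eta(u)F(t)=\int_0^\infty te^{-tr}\,\E\bigl[\{\eta(U')-\eta(u)\}\one_{\{S\le r\}}\bigr]\,dr.
\]
Given $\gamma>0$, choose $r_0$ so that the expectation has modulus at most $\gamma\P(S\le r)$ for $r\le r_0$. The integral is then at most $\gamma F(t)+e^{-tr_0}$ in modulus, while $F(t)\ge e^{-tr_0/2}\P(S\le r_0/2)$. Hence $\eta_t(u)\to\eta(u)$ as $t\to\infty$.

For each integer $j\ge1$, apply the relevant part of Theorem~\ref{Thm:Emulate} with $J=s=j$ and $\epsilon=1/j$. Under the corresponding growth condition, the requirements on $n$ and $d$ are met for each fixed $j$ and all large $n$. Let $j_n$ be the largest $j\le n$ for which they are met, and use the associated weights; if there is no such $j$, use uniform weights. These weights depend only on $n$, $d$ and $p$, and $j_n\to\infty$.

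Suppose that the noise is regular with constant $J_0$, and fix $u$ as above. For large $n$ we have $j_n\ge J_0$, and $(P,u)$ is $j_n$-tight, or $j_n$-light in part (c). For $z\in\mathcal Z_{J_0}$, Lemma~\ref{Lem:Noise}(iii) gives $t(j_n)\ge cj_n$, where $c$ depends only on $J_0$ and $p$. Thus $\hat\eta_n(u,Z)\to\eta(u)$ in probability. The regret is at most
\[
\E\bigl[|2\eta(U)-1|\one_{\{|\hat\eta_n(X)-\eta(U)|\ge|\eta(U)-1/2|\}}\bigr],
\]
which tends to zero by dominated convergence.

\medskip
In the remaining steps, $U=(S^{1/p},0,\ldots,0)$ for a nonnegative random variable $S$, and we consider points $x=(0,z)$ with $z\in\mathcal Z_J$. The notation agrees with (\ref{Eq:SN}), and we identify $P$ with the law of $(S,Y)$.

\step2 Pass to a subsequence along which $\log n\le\beta d$ for some $\beta>0$. Let $(S,Y)$ equal $(0,1)$ with probability $1/4$ and $(\Delta,2)$ with probability $3/4$. We claim that, for a small fixed $\Delta\in(0,1]$, with probability tending to one,
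\begin{equation}\label{Eq:Ratio}
f(D_i)\le2f(D_i-\Delta)\qquad\text{for all }i\le n.
\end{equation}

Under (A.1), choose $T$ with $I(\pm T)\ge\beta+1$. By Chernoff's bound, with probability at least $1-2e^{-d}$ every $N_i$ equals $v_t$ for some $t\in[-T,T]$. Since $D_i\in\{N_i,N_i+\Delta\}$, Lemma~\ref{Lem:Noise}(iv) then gives $f(D_i)/f(D_i-\Delta)\le e^{T\Delta}\{1+o(1)\}$.

Under (A.2), let $\phi_\Sigma$ be the density of $Z$. Then $f(v)=\frac12v^{d/2-1}\int\phi_\Sigma(z+\sqrt v\theta)\,d\theta$, where the integral is over the unit sphere. Hence
\[
(\log f)'(v)\le\frac d{2v}+\frac{J\|z\|_2}{2\sqrt v},
\]
which is bounded by a constant $T$ on $[\gamma d,\infty)$, for any fixed $\gamma>0$. Bounding the volume of a ball gives $\P(N\le2\gamma d)\le(2e\gamma J)^{d/2}$, which is at most $e^{-(\beta+1)d}$ for small $\gamma$. So again $f(D_i)/f(D_i-\Delta)\le e^{T\Delta}$ for all $i$, with probability tending to one. In both cases, (\ref{Eq:Ratio}) holds if $e^{T\Delta}\le3/2$.

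On the event (\ref{Eq:Ratio}), each label equals $1$ with conditional probability
\[
\frac{f(D_i)}{f(D_i)+3f(D_i-\Delta)}\le\frac25.
\]
For nonnegative weights, Markov's inequality gives $\P\{\hat\eta_n(x)\ge1/2\}\le4/5+o(1)$. The risk is therefore at least $1/20-o(1)$, whereas the Bayes risk is zero.

\step3 Let $\hat C_n$ be distance-based, and put $\pi_n(P)=\P\{\hat C_n(0,Z)=1\}$. If $S$ has an atom at $0$, then consistency forces $\pi_n(P)\to1$ when $\eta(0)>1/2$, and $\pi_n(P)\to0$ when $\eta(0)<1/2$.

Suppose that $P$ and $P'$ give $S$ the same law $\mu$, and let $\nu=(\eta-\eta')\mu$, a signed measure on $[0,\infty)$. The total variation distance between the two laws of $(D,Y')$ is $\|\nu*f\|_1$. Hence
\begin{equation}\label{Eq:LeCam}
|\pi_n(P)-\pi_n(P')|\le n\sup_{z\in\mathcal Z_J}\|\nu*f\|_1+o(1).
\end{equation}
Write $\hat\nu(y)=\int e^{-iyv}\nu(dv)$. We bound $\nu*f$ on $[0,R]$ by Fourier inversion, and on $(R,\infty)$ by Markov's inequality and $\E N\le Cd$. This gives
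\begin{equation}\label{Eq:TV}
\|\nu*f\|_1\le R\int|\hat\nu(y)\Lambda(iy)|\,dy+|\nu|\bigl((R/2,\infty)\bigr)+\frac{Cd}R|\nu|\bigl([0,\infty)\bigr).
\end{equation}

Now suppose that $d\ge n^\beta$ along a subsequence, for some $\beta>0$. Let $S\sim\mathrm{Bin}(L,1/2)$. Under $P$ let $Y=1$ exactly when $S$ is even, and under $P'$ let $Y=1$ exactly when $S$ is odd. Then $|\hat\nu(y)|=|\sin(y/2)|^L$. By Lemma~\ref{Lem:Noise}(ii), the integral in (\ref{Eq:TV}) is at most $Cd^{-L/2}$. Taking $R=n^2d$ and a fixed $L>2+6/\beta$ gives $\|\nu*f\|_1=o(1/n)$. By (\ref{Eq:LeCam}), $\hat C_n$ cannot be consistent for both $P$ and $P'$. This proves (c$'$).

\step4 For (b$'$), Step 3 allows us to assume that $\beta\log^3n\le d\le n$ along a subsequence, for some $\beta>0$. For a constant $a>0$ to be chosen, let
\[
\Theta_L(t)=\Bigl(\frac t{1+t}\Bigr)^2\Bigl(\frac t{t+a/L}\Bigr)^L.
\]
Each factor $t/(t+b)$ is the Laplace transform of the signed measure $\delta_0-be^{-bv}dv$ on $[0,\infty)$, where $\delta_0$ is the point mass at $0$. Thus $\Theta_L$ is the Laplace transform of $\nu_L=\delta_0+q_L(v)\,dv$ for a real integrable function $q_L$. For real $y\ne0$, we have $|\Theta_L(iy)|\le y^2/(1+y^2)$ and
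\[
|\Theta_L(iy)-1|\le\min\Bigl(2,\frac{2+a}{|y|}\Bigr),\qquad|\Theta_L'(iy)|\le\frac{2+a}{1+y^2}.
\]
As $L\to\infty$, both $\Theta_L(iy)$ and $\Theta_L'(iy)$ converge for each $y\ne0$, since $\Theta_L(t)\to t^2(1+t)^{-2}e^{-a/t}$ locally uniformly away from $0$ and $-1$. By dominated convergence and Plancherel's theorem, $(1+v)q_L(v)$ converges in $L^2$. Consequently $q_L$ converges in $L^1$ to some $q$, and $\int_{R/2}^\infty|q_L|\le CR^{-1/2}$ uniformly in $L$.

Take $L=L_n=\lceil7\log n\rceil$ and $y_n=C_1(d^{-1}\log n)^{1/2}$. By Lemma~\ref{Lem:Noise}(ii), we can choose $C_1$ so that $\int_{|y|>y_n}|\Lambda(iy)|\,dy\le Cn^{-7}$. Since $d\ge\beta\log^3n$, the product $L_ny_n$ is bounded, and we choose $a\ge e\sup_nL_ny_n$. Then, for $|y|\le y_n$,
\[
|\Theta_{L_n}(iy)|\le(L_n|y|/a)^{L_n}\le n^{-7}.
\]
Taking $R=n^4$ in (\ref{Eq:TV}) now gives
\begin{equation}\label{Eq:Invisible}
\sup_{z\in\mathcal Z_J}\|\nu_{L_n}*f\|_1\le Cn^{-2}.
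\end{equation}

It remains to obtain an unfavourable distribution that does not depend on $n$. Pass to a further subsequence $(n_k)$ such that $q^{(k)}=q_{L_{n_k}}$ satisfies $\|q^{(k)}-q\|_1\le4^{-k}$. Put
\[
\bar q=|q|+\sum_{k\ge1}2^k|q^{(k)}-q|\in L^1,\qquad\mu=c_0\{\delta_0+2\bar q(v)\,dv\},
\]
where $c_0$ makes $\mu$ a probability measure. For a function $g$ with $|g|\le2\bar q$, let $P_g^\pm$ be the distribution under which $S\sim\mu$ and
\[
(2\eta-1)\mu=c_0\{\pm\tfrac12\delta_0+g(v)\,dv\}.
\]
Thus $\eta(0)=1/2\pm1/4$. Suppose that $\hat C_n$ is consistent for all of these distributions. The set $\mathcal G=\{g\in L^1:|g|\le\bar q\}$ is a complete metric space, and it is the union over $l$ of the sets
\[
\mathcal G_l=\{g\in\mathcal G:\pi_n(P_g^+)\ge3/4\text{ for all }n\ge l\}.
\]
These are closed, because $\pi_n$ is continuous in total variation for each $n$. By Baire's theorem, some $\mathcal G_l$ has an interior point $g_0$ relative to $\mathcal G$. Multiplying $g_0$ by a constant slightly less than $1$, we may assume that $|g_0|\le\theta\bar q$ with $\theta<1$.

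Since $|q^{(k)}-q|\le2^{-k}\bar q$, the function $g_k=g_0+q^{(k)}-q$ lies in $\mathcal G$ for large $k$ and converges to $g_0$. So $\pi_{n_k}(P^+_{g_k})\ge3/4$ for large $k$. On the other hand, $|g_0-q|\le2\bar q$, and consistency gives $\pi_{n_k}(P^-_{g_0-q})\to0$. For the pair $P^+_{g_k}$ and $P^-_{g_0-q}$, the signed measure in (\ref{Eq:LeCam}) is $c_0\nu_{L_{n_k}}/2$. By (\ref{Eq:Invisible}), the difference between the two probabilities tends to zero. This contradiction proves (b$'$).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Prop} and Corollary~\ref{Cor:Eff}]
Let $J_0$ be the constant for the noise. Fix $u$, take $J\ge J_0$ so that $(P,u)$ is $J$-light, and let $z\in\mathcal Z_{J_0}$. By Lemma~\ref{Lem:Profile}, $\tilde M-\eta_{t(\cdot)}(u)$ is uniformly bounded and holomorphic on $\mathcal D$, and tends to zero on an interval. By Montel's theorem and the identity theorem, its derivative at $0$ tends to zero. Since the classes are equally likely, $\partial_t\eta_t(u)|_{t=0}=-\mathrm{Cov}(S,\one_{\{Y'=1\}})=\psi(u)/2$. Also $t'(0)=K''(0)^{-1/2}$. Therefore
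\[
2\tilde M'(0)=\psi(u)K''(0)^{-1/2}+o(1).
\]
By (\ref{Eq:Prof1}) and Taylor's theorem,
\[
|M(g)-\tilde M(0)-\tilde M'(0)g/\sqrt d|\le C(1+g^2)/d.
\]
This holds for all real $g$, as it is trivial for $|g|\ge\alpha\sqrt d/2$. Since $\E M(G)=1/2$, it follows that $\tilde M(0)=1/2+O(1/d)$.

The empirical distributions of $(G_{(i)})$ and of $(a_{ni})$ both converge to the standard normal in the quadratic Wasserstein distance. Hence $\sum_i(G_{(i)}-a_{ni})^2=o_P(n)$ and $\|\mathbf a_n\|_2^2/n\to1$. Also $\sum_i(1+G_{(i)}^2)^2=O_P(n)$. By the Cauchy--Schwarz inequality and $n=O(d)$,
\[
\frac1{\|\mathbf w_n\|_2}\sum_{i=1}^nw_{ni}\{M(G_{(i)})-1/2\}=\tilde M'(0)\rho_n\sqrt{n/d}+o_P(1).
\]
Moreover $\max_i|M(G_{(i)})-1/2|=o_P(1)$, so the conditional variance of $\hat\eta_n(x)$ given the distances is $\|\mathbf w_n\|_2^2\{1/4+o_P(1)\}$. The condition on $\max_i|w_{ni}|$ gives Lyapunov's condition, and therefore
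\[
\P\{\hat\eta_n(x)\ge1/2\}=\Phi\Bigl(\frac{\rho_n\sqrt n\,\psi(u)}{\{dK''(0)\}^{1/2}}\Bigr)+o(1),
\]
uniformly in $z$. Here $dK''(0)=\Var N$. As a function of $Z$, this has mean $\sigma_d^2\ge cd$ and variance $O(d)$. Indeed, it is a sum of independent bounded terms under (A.1), and equals $2\operatorname{tr}(\Sigma^2)+4Z^T\Sigma Z$ under (A.2). We may thus replace it by $\sigma_d^2$, and the theorem follows by dominated convergence.

For the corollary, the normal scores are symmetric about zero. This gives (i), and with the Cauchy--Schwarz inequality it gives (ii). In (iii) and (iv), Riemann sum approximation gives
\[
\rho_n^2\to\frac{\{\int_0^1\omega(r)\Phi^{-1}(1-r)\,dr\}^2}{\int_0^1\omega(r)^2\,dr},
\]
with $\omega(r)=q^{-1}\one_{\{r\le q\}}$ and $\omega(r)=b(1-r)^{b-1}$, respectively. Evaluating the integrals completes the proof.
\end{proof}

\section*{References}
\begingroup\small
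\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace{-1.5em}Beyer, K., Goldstein, J., Ramakrishnan, R. and Shaft, U. (1999). When is ``nearest neighbor'' meaningful? In \emph{Database Theory---ICDT'99} 217--235. Springer, Berlin.

Biau, G. and Devroye, L. (2015). \emph{Lectures on the Nearest Neighbor Method}. Springer, Cham.

Cannings, T. I., Berrett, T. B. and Samworth, R. J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. \emph{Ann. Statist.} \textbf{48} 1789--1814.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory} \textbf{13} 21--27.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} \textbf{25} 631--650.

De, A., O'Donnell, R. and Servedio, R. A. (2017). Optimal mean-based algorithms for trace reconstruction. In \emph{Proc. 49th ACM Symposium on Theory of Computing}.

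Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. \emph{IEEE Trans. Inform. Theory} \textbf{48} 1590--1615.

Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer, New York.

Federer, H. (1969). \emph{Geometric Measure Theory}. Springer, New York.

Fix, E. and Hodges, J. L. (1951). Discriminatory analysis---nonparametric discrimination: consistency properties. Technical Report 4, USAF School of Aviation Medicine, Randolph Field, TX.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} \textbf{49} 1029--1054.

Ghosh, A., Ghoshal, D., Banerjee, B. and Ghosh, A. K. (2024). On high-dimensional modifications of the nearest neighbor classifier. arXiv:2407.05145.

H\'ajek, J. and \v{S}id\'ak, Z. (1967). \emph{Theory of Rank Tests}. Academic Press, New York.

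Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. Ser. B} \textbf{67} 427--444.

Hall, P., Park, B. U. and Samworth, R. J. (2008). Choice of neighbor order in nearest-neighbor classification. \emph{Ann. Statist.} \textbf{36} 2135--2152.

Kelley, T. L. (1939). The selection of upper and lower groups for the validation of test items. \emph{J. Educ. Psychol.} \textbf{30} 17--24.

Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. In \emph{Advances in Neural Information Processing Systems} \textbf{24}. arXiv:1110.4300.

Langley, P. and Iba, W. (1993). Average-case analysis of a nearest neighbor algorithm. In \emph{Proc. 13th International Joint Conference on Artificial Intelligence} 889--894.

Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. \emph{Adv. in Appl. Probab.} \textbf{12} 475--490.

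Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In \emph{Proc. 49th ACM Symposium on Theory of Computing}.

Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. In \emph{Advances in Neural Information Processing Systems} \textbf{33}. arXiv:2002.03054.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. In \emph{Proc. 30th Conference on Learning Theory}. arXiv:1702.05574.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. \emph{Ann. Statist.} \textbf{40} 2733--2763.

Stone, C. J. (1977). Consistent nonparametric regression (with discussion). \emph{Ann. Statist.} \textbf{5} 595--645.
\par\endgroup

\end{document}
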